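# Decision Making under Limited Reversibility: the Worst-Case Loss from Finitely Many Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) chooses between an established product $A$ and a new product $B$ of unknown value, and goes on learning after her choice. In the model of Xu, Zariphopoulou and Zhang, a choice of $B$ may be reversed once. We ask how much the DM can lose by having $n$ exchanges rather than an unlimited number. The later signal is arbitrary, except that it is free and does not depend on the product she holds.

Suppose that she starts with the product favored by her prior. We show that, for every constant exchange fee, her loss is at most the value of perfect information divided by a constant $\Gamma_n$. This constant is the expected number of independent uniform draws needed for their total ascent to exceed $\lfloor n/2\rfloor$, starting from $0$ for even $n$ and from $1$ for odd $n$. At zero fee, the bound is the exact supremum over signals, for every $n$ and every prior.

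We find $\Gamma_1=e$, $\Gamma_2\approx5.09$ and $\Gamma_n=3n-\frac65+o(1)$. For a Gaussian signal and zero fee, the loss is instead of order $n^{-2}$, and we compute its leading constant.

## 1 Introduction

This paper measures the distance between a decision that can be reversed finitely many times and one that can always be reversed.

**Motivation.** Xu, Zariphopoulou and Zhang [15] study a DM who explores a new product, buys it, learns more, and may then exchange it for an established one. The obstacle of their stopping problem is the value of a second stopping problem, and they propose sequences of such nested problems as a modeling template. Their analysis covers one exchange, under a Poisson or a Gaussian signal.

How deep does the nesting need to be? A firm that has abandoned a technology may hear good news and wish to adopt it again, but contracts seldom allow this indefinitely. Moreover, whoever writes the contract rarely knows how information will arrive. We therefore seek an answer that holds for all signals.

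**Modeling framework.** We keep the products, payoffs and first exploration period of [15, Section 4]. After her first choice, the DM may make up to $n$ exchanges, in either direction, at a fee $R\ge0$ each. She observes a second signal at no cost, whichever product she holds. This signal need not be Markov, stationary or continuous.

**Technical contribution.** We relax the DM's holding to a fraction, and her number of exchanges to a budget of total ascent. We then build a potential that is affine in the belief, with coefficients given by a renewal function of uniform random variables. A single identity for this potential gives both bounds. For the upper bound, it yields a fractional rule, which we round without exceeding the budget. For the lower bound, it shows that no fractional rule does better, and the minimax theorem turns this fact into a signal.

**Related Literature.** Besides [15], the closest model is that of Zhitlukhin [16], who solves a Brownian testing problem with unlimited, penalized changes of decision. Lyu [12] studies the design of a single refund for a buyer who learns. Neither varies the number of reversals.

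Approximation by problems with $n$ switches is standard in optimal switching [2, 7]. Hamadène and Jeanblanc [10] obtain the rate $O(1/n)$ for two modes with constant positive switching costs. Our bound is specific to Bayesian learning, but it is uniform in the fee and has the best constant for each $n$.

At zero fee, the order $1/n$ of the upper bound is elementary. Reviewing the choice at $n$ dates equally spaced in discounted time loses at most $1/(n+1)$ of the value of perfect information. Choosing the dates at random leads to the inspection game of Diamond [6]. Our DM instead observes continuously and uses her budget only when she changes product.

Switching budgets also appear in online learning [1, 5], where the benchmark is the best fixed action against adversarial losses. Related sharp martingale inequalities are those of Dubins [8] for upcrossings and of Hill and Kertz [11], where the constant $1/e$ also occurs. Our use of a potential follows Burkholder's method [4]. The passage between switching and singular control is familiar from [9], and the rounding is a form of systematic sampling [13].

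**Our Contributions.** Theorem 2 bounds the loss for every signal and constant fee. It also shows that the bound is the exact worst case when the fee is zero and the DM starts with the product favored by her prior. Proposition 3 evaluates the constants, and Corollary 4 includes the first exploration period. Proposition 7 treats the Gaussian signal at zero fee. To our knowledge, the exact worst case has not been determined before.

Section 2 gives the model and the main results, and Section 3 proves Theorem 2. Section 4 treats the two signals of [15], and Section 5 concludes. Two proofs are deferred to the Electronic Companion.

## 2 The general decision making model with $n$ exchanges

### 2.1 The nested problems

Product $A$ has known value $\mu$. Product $B$ has value $\Theta\in\{l,h\}$, where $0<l<\mu<h$. The discount rate is $\rho>0$. We start the clock at the first choice, when the DM assigns probability $q$ to $\Theta=h$.

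A *signal* is a measurable space with a filtration $(\mathcal G_t)_{t\ge0}$ and two probability measures, its laws given $\Theta=h$ and given $\Theta=l$. The belief $\tilde q_t=\mathbb P[\Theta=h\mid\mathcal G_t]$ is a martingale.

A *policy with $n$ exchanges* is a sequence of stopping times $0\le\tau_1\le\dots\le\tau_n\le\infty$ at which the DM changes product. Let $\pi_t=1$ if she holds $B$ at time $t$, and $\pi_t=0$ otherwise. Her payoff is

$$
\mathbb E\Big[\int_0^\infty\rho e^{-\rho t}\big(\mu+\pi_t(\Theta-\mu)\big)dt-R\sum_{i=1}^n e^{-\rho\tau_i}\Big].\tag{2.1}
$$

**Definition 1.** The *nested values* $U_n^A(q)$ and $U_n^B(q)$ are the suprema of (2.1) over policies with $n$ exchanges that start with $A$ and with $B$, respectively. Their increasing limits as $n\to\infty$ are $U_\infty^A(q)$ and $U_\infty^B(q)$.

Before her first choice, the DM observes a Gaussian signal of volatility $\sigma$, at a bounded continuous cost $C\ge0$. Her belief follows $dq_t=\frac{h-l}{\sigma}q_t(1-q_t)dZ_t$, with $Z$ a Brownian motion. For $n\le\infty$, the *integrated value* is

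$$
V_n(q)=\sup_\tau\mathbb E\Big[-\int_0^\tau e^{-\rho t}C(q_t)dt+e^{-\rho\tau}\max\big(U_n^A,U_n^B\big)(q_\tau)\,\Big|\,q_0=q\Big].
$$

The irreversible problem is $V_0$. The reversible problem of [15, Section 4] has the obstacle $\max(U_0^A,U_1^B)$.

We introduce

$$
\alpha(q)=q(h-\mu),\qquad\beta(q)=(1-q)(\mu-l),\qquad\Pi(q)=\min\big(\alpha(q),\beta(q)\big).
$$

Here $\alpha$ and $\beta$ are the expected regrets from holding $A$ and $B$, and $\Pi=\mathbb E\max(\mu,\Theta)-\max(\mu,\mathbb E\Theta)$ is the value of perfect information. We have $\alpha-\beta=\mathbb E\Theta-\mu$. Thus the prior favors $A$ when $q\le\hat p:=\frac{\mu-l}{h-l}$, and $B$ when $q\ge\hat p$.

### 2.2 The main results

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Set $\xi_0=0$ if $n$ is even and $\xi_0=1$ if $n$ is odd, and define

$$
\Gamma_n:=\mathbb E\min\Big\{m\ge1:\ \sum_{i=1}^m(\xi_i-\xi_{i-1})^+>\lfloor n/2\rfloor\Big\}.
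$$

**Theorem 2.** *Let $n\ge0$. The following assertions hold.*

*i) For every signal, every $R\ge0$ and every $q\in[0,1]$,*

$$
U_\infty^A(q)-U_n^A(q)\le\frac{\alpha(q)}{\Gamma_n}\qquad\text{and}\qquad U_\infty^B(q)-U_n^B(q)\le\frac{\beta(q)}{\Gamma_n}.
$$

*ii) Let $R=0$ and $q\in(0,1)$, and let $P\in\{A,B\}$ be a product favored by the prior. Then*

$$
\sup_{\text{signals}}\big(U_\infty^P(q)-U_n^P(q)\big)=\frac{\Pi(q)}{\Gamma_n}.
$$

**Proposition 3.** *We have*

$$
\Gamma_0=1,\qquad\Gamma_1=e,\qquad\Gamma_2=e^2\sum_{m\ge0}\frac1{m!\,(m+2)!}\approx5.09.
$$

*Moreover, $|\Gamma_n-3n|\le3$ for all $n$, and $\Gamma_n=3n-\frac65+O(\theta^n)$ for some $\theta\in(0,1)$.*

**Corollary 4.** *For every signal and $R\ge0$, we have $V_\infty-V_n\le(\alpha+\beta)/\Gamma_n$. If $R=0$, then $V_\infty-V_n\le\Pi/\Gamma_n$. In the latter bound, $1/\Gamma_n$ is the smallest constant valid for all signals, priors and constant costs $C$.*

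Proposition 3 and Corollary 4 are proved in the Electronic Companion.

*Discussion:* As a fraction of $\Pi$, the worst-case loss depends on $n$ alone. A DM who starts with her favored product loses at most $37\%$ of $\Pi$ with one exchange, and at most $20\%$ with two. Further progress is slow: at zero fee, $35$ exchanges guarantee a loss below $1\%$, but $32$ do not.

A fee lowers the value with $m$ exchanges by at most $mR$. Hence no smaller constant works for all positive fees either. We do not claim sharpness for a fixed $R>0$.

## 3 The general problem: arbitrary signals

Up to the constant $\mathbb E\max(\mu,\Theta)$, the expected flow in (2.1) equals $-\mathbb E[(1-\pi_t)\alpha(\tilde q_t)+\pi_t\beta(\tilde q_t)]$. Swapping the names of the products and of the states therefore swaps $\alpha$ and $\beta$. So it suffices to prove Theorem 2 when the DM **starts with $A$ if $n$ is even, and with $B$ if $n$ is odd**. In these cases, she makes at most $n$ exchanges if and only if she makes at most $\lfloor n/2\rfloor$ exchanges from $A$ to $B$.

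### 3.1 The potential

A *state* is a pair $s=(u,x)\in[0,\infty)\times[0,1]$. The *position* $x$ is a fractional holding of $B$, and $u$ is the remaining budget. A move to $y\in[0,1]$ is *allowed* if $(y-x)^+\le u$, and it leads to

$$
s[y]:=\big(u-(y-x)^+,\,y\big).
$$

Starting from $s$, move successively to $\xi_1,\xi_2,\dots$, and let $N(s)$ be the index of the first move that is not allowed. Put $\Gamma(s)=\mathbb EN(s)$. The initial state is $s^\circ=(\lfloor n/2\rfloor,\ n\bmod2)$, so that $\Gamma(s^\circ)=\Gamma_n$. Conditioning on $\xi_1$ gives

$$
\Gamma=1+K^++K^-,\qquad K^+(s):=\int_x^{1\wedge(x+u)}\Gamma(s[y])\,dy,\qquad K^-(s):=\int_0^x\Gamma(s[y])\,dy.\tag{3.1}
$$

**Lemma 5.** *The function $\Gamma$ is finite and continuous, and $1\le\Gamma(s[y])\le\Gamma(s)$ for every allowed move.*

*Proof.* The total ascent of $m$ draws dominates the sum of the $\lfloor m/2\rfloor$ independent variables $(\xi_{2i}-\xi_{2i-1})^+$. By Markov's inequality,

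$$
\mathbb P[N(s)>m]\le e^u\big(\mathbb Ee^{-(\xi_2-\xi_1)^+}\big)^{\lfloor m/2\rfloor}.
$$

Also, $\mathbb P[N(s)>m]=\mathcal T^m1(s)$, where the operator $\mathcal Tf(s)=\int_0^{1\wedge(x+u)}f(s[y])dy$ preserves continuity. Thus $\Gamma=\sum_{m\ge0}\mathcal T^m1$ is a locally uniform sum of continuous functions.

Finally, $(\xi_1-x)^+\le(y-x)^++(\xi_1-y)^+$, so $N(s[y])\le N(s)$ when the same draws are used. ∎

Writing $\alpha,\beta$ for $\alpha(q),\beta(q)$, we define

$$
L(s,q):=(1-x)\alpha+x\beta-\frac{K^+(s)\alpha+K^-(s)\beta}{\Gamma(s)},
$$

$$
\Phi^+(s,q):=K^+(s)(\alpha-\beta)-\beta,\qquad\Phi^-(s,q):=K^-(s)(\beta-\alpha)-\alpha.
$$

The potential $L$ is affine in $q$. By (3.1),

$$
(1-x)(\alpha-\beta)-L=\frac{\Phi^+}{\Gamma},\qquad x(\beta-\alpha)-L=\frac{\Phi^-}{\Gamma}.\tag{3.2}
$$

Since $K^-=0$ at $x=0$ and $K^+=0$ at $x=1$,

$$
L(s^\circ,q)=\alpha(q)/\Gamma_n\ \text{ for even }n,\qquad L(s^\circ,q)=\beta(q)/\Gamma_n\ \text{ for odd }n.\tag{3.3}
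$$

**Lemma 6.** *Consider an allowed move from $s=(u,x)$ to $y$. Take the sign $+$ if $y\ge x$ and the sign $-$ if $y<x$. As $v$ runs from $x$ to $y$, $K^\pm(s[v])$ does not increase, $1/\Gamma(s[v])$ does not decrease, and*

$$
L(s[y],q)-L(s,q)=-\int_x^y\Phi^\pm(s[v],q)\;d\Big(\frac1{\Gamma(s[v])}\Big).\tag{3.4}
$$

*Proof.* Two consecutive moves in the same direction compose to one move. Lemma 5 therefore gives the monotonicity of $1/\Gamma$.

Along an upward move, the sum of budget and position is constant. Hence $dK^+=-\Gamma\,dv$ and $d\Phi^+=-\Gamma(\alpha-\beta)\,dv$. We apply the product rule for continuous functions of bounded variation to the first identity in (3.2):

$$
dL=-(\alpha-\beta)\,dv-\frac{d\Phi^+}{\Gamma}-\Phi^+d(1/\Gamma)=-\Phi^+d(1/\Gamma).
$$

Along a downward move, the budget is constant and $dK^-=\Gamma\,dv$. The second identity in (3.2) then gives $dL=-\Phi^-d(1/\Gamma)$ in the same way. ∎

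### 3.2 The upper bound

*Proof of Theorem 2 i).* Fix a benchmark policy with any finite number $m$ of exchanges. We construct a policy with $n$ exchanges that follows it.

*Step 1: discretization.* Round the benchmark's exchange times up to multiples of $\delta>0$. Its discounted fees do not increase, and its payoff falls by at most $m\rho\delta(h-l)$. Let $\pi_j^*$ be the resulting holding on $[j\delta,(j+1)\delta)$, which is $\mathcal G_{j\delta}$-measurable.

In this proof, we write $q_j=\tilde q_{j\delta}$, $\alpha_j=\alpha(q_j)$ and $\beta_j=\beta(q_j)$, with $q_{-1}=q$. The weights $w_j=e^{-\rho j\delta}(1-e^{-\rho\delta})$, $j\ge0$, sum to one.

*Step 2: a fractional rule.* Set $s_{-1}=s^\circ$ and define $s_j=(u_j,x_j)$ as follows.

- If $\pi_j^*=1$ and $\Phi^+(s_{j-1},q_j)>0$, move up until $\Phi^+(\cdot,q_j)=0$.
- If $\pi_j^*=0$ and $\Phi^-(s_{j-1},q_j)>0$, move down until $\Phi^-(\cdot,q_j)=0$.
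- Otherwise, do not move.

These moves are allowed. Indeed, at the upper end of the allowed range, $K^+=0$ and $\Phi^+=-\beta_j\le0$. At the lower end, $K^-=0$ and $\Phi^-=-\alpha_j\le0$.

After step $j$, we have $\Phi^+\le0$ if $\pi_j^*=1$, and $\Phi^-\le0$ if $\pi_j^*=0$. Along any move made, the integrand in (3.4) is nonnegative. Thus (3.2) and (3.4) give

$$
(\pi_j^*-x_j)(\alpha_j-\beta_j)\le L(s_j,q_j)\le L(s_{j-1},q_j).
$$

Since $L$ is affine in the martingale $q_j$, with bounded coefficients, $\mathbb EL(s_{j-1},q_j)=\mathbb EL(s_{j-1},q_{j-1})$. By induction,

$$
\mathbb E\big[(\pi_j^*-x_j)(\alpha_j-\beta_j)\big]\le L(s^\circ,q)\qquad\text{for all }j\ge0.\tag{3.5}
$$

*Step 3: rounding.* Let $D_j^\pm=\sum_{i=0}^j(x_i-x_{i-1})^\pm$. For $\zeta\in[0,1)$, define

$$
\pi_j^\zeta:=x_{-1}+\lfloor D_j^++\zeta\rfloor-\lfloor D_j^-+\zeta\rfloor=\lfloor x_j+D_j^-+\zeta\rfloor-\lfloor D_j^-+\zeta\rfloor.
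$$

The second expression shows that $\pi_j^\zeta\in\{0,1\}$ and $\int_0^1\pi_j^\zeta\,d\zeta=x_j$. Since $D_j^+\le\lfloor n/2\rfloor$, the first shows that $\pi^\zeta$ makes at most $\lfloor n/2\rfloor$ exchanges from $A$ to $B$. So each $\pi^\zeta$ is a policy with $n$ exchanges.

This policy changes to $B$ only when $D^+$ increases, hence only when $\pi^*$ holds $B$. Likewise, it changes to $A$ only when $\pi^*$ holds $A$. The two policies start with the same product. Therefore the $i$-th exchange of $\pi^\zeta$ comes no earlier than that of $\pi^*$, and its discounted fees are no larger.

By (3.5), the payoff of $\pi^*$ exceeds the $\zeta$-average payoff of $\pi^\zeta$ by at most

$$
\sum_jw_j\,\mathbb E\big[(\pi_j^*-x_j)(\alpha_j-\beta_j)\big]\le L(s^\circ,q).
$$

Some $\zeta$ does at least as well as the average. We let $\delta\downarrow0$, take the supremum over benchmarks, and use (3.3). ∎

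*Remark.* The construction uses only that $\alpha_j$ and $\beta_j$ are nonnegative martingales. Part i) therefore holds for any integrable $\Theta$, with $\alpha$ and $\beta$ replaced by the conditional expectations of $(\Theta-\mu)^+$ and $(\mu-\Theta)^+$.

### 3.3 Sharpness

*Proof of Theorem 2 ii).* We first choose the successive beliefs, and then choose how long each one lasts.

Fix $\delta\in(0,1)$ and a finite grid in $[0,1]$, of mesh at most $\delta$, that contains $0$, $q$ and $1$. Let $q_0=q,q_1,\dots,q_M$ be the nearest-neighbor martingale on this grid, absorbed at $0$ and $1$. Take $M$ so large that $\mathbb P[q_M\notin\{0,1\}]\le\delta$. Given the path, let $\Theta=h$ with probability $q_M$. We again write $q_{-1}=q$, $\alpha_j=\alpha(q_j)$ and $\beta_j=\beta(q_j)$.

A *plan* is an adapted sequence $x_0,\dots,x_M$ in $[0,1]$ such that $\sum_j(x_j-x_{j-1})^+\le\lfloor n/2\rfloor$ on every path, where $x_{-1}=n\bmod2$. It determines states $s_{-1}=s^\circ,s_0,\dots,s_M$. Its shortfall against the currently favored product is

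$$
r_j:=(1-x_j)(\alpha_j-\beta_j)^++x_j(\beta_j-\alpha_j)^+.
$$

By (3.2),

$$
r_j-L(s_j,q_j)=\max(\Phi^+,\Phi^-)(s_j,q_j)\big/\Gamma(s_j).\tag{3.6}
$$

*Step 1: every plan has a stopping index $\nu$ such that*

$$
\mathbb Er_\nu\ge\Lambda_\delta:=\Pi(q)/\Gamma_n-(\Gamma_n+1)(h-l)\delta.
$$

Let $\nu$ be the first $j\ge0$ with $r_j\ge L(s_j,q_j)$, and let $\nu=M$ if there is none.

For $0\le j\le\nu$, we have $\Phi^\pm(s_{j-1},q_{j-1})\le0$. For $j\ge1$, this follows from (3.6). For $j=0$ and even $n$, it holds because $\alpha\le\beta$ and $K^-(s^\circ)=0$. The odd case is symmetric.

By Lemma 5, $K^\pm+1\le\Gamma_n$ at every state of the plan. So $\Phi^\pm$ is Lipschitz in $q$ with constant $\Gamma_n(h-l)$, and

$$
\Phi^\pm(s_{j-1},q_j)\le\Gamma_n(h-l)\delta,\qquad0\le j\le\nu.
$$

Along an upward move, $\Phi^+(\cdot,q_j)$ is nonincreasing if $\alpha_j\ge\beta_j$, and nonpositive otherwise. The symmetric statement holds for $\Phi^-$ along a downward move. The last bound thus applies to the whole integrand in (3.4), and

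$$
L(s_j,q_j)\ge L(s_{j-1},q_j)-\Gamma_n(h-l)\delta\Big(\frac1{\Gamma(s_j)}-\frac1{\Gamma(s_{j-1})}\Big).
$$

We sum over $j\le\nu$. The increments of $1/\Gamma$ total at most one, and the terms $L(s_{j-1},q_j)-L(s_{j-1},q_{j-1})$ are martingale differences. With (3.3), we obtain

$$
\mathbb EL(s_\nu,q_\nu)\ge\Pi(q)/\Gamma_n-\Gamma_n(h-l)\delta.
$$

If $q_j=1$, then $\Phi^+=K^+\alpha_j\ge0$. If $q_j=0$, then $\Phi^-=K^-\beta_j\ge0$. By (3.6), $r_\nu\ge L(s_\nu,q_\nu)$ therefore holds outside an event of probability at most $\delta$. On that event, we use $r_\nu\ge0$ and $L\le h-l$. This proves Step 1.

*Step 2: one clock for all plans.* A *clock* is an adapted sequence $w_0,\dots,w_M\ge0$ that sums to one on every path. Plans and clocks form compact convex sets of finite dimension, and $\mathbb E\sum_jw_jr_j$ is affine in each.

The sequence $\mathbf 1_{\{\nu=j\}}$ is a clock. By Step 1 and the minimax theorem, there is a single clock with $\mathbb E\sum_jw_jr_j\ge\Lambda_\delta$ for all plans. We replace $w_j$ by $(1-\delta)w_j+\delta/(M+1)$. All weights are then positive, and

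$$
\mathbb E\sum_jw_jr_j\ge(1-\delta)\Lambda_\delta\qquad\text{for every plan.}\tag{3.7}
$$

*Step 3: the signal.* Define $T_0=0$ and $e^{-\rho T_{j+1}}=e^{-\rho T_j}-w_j$, so that $T_{M+1}=\infty$. The signal reports $q_j$ at time $T_j$. Since $T_{j+1}$ is determined by $q_0,\dots,q_j$, the passage of time reveals nothing more. Hence $\tilde q_t=q_j$ on $[T_j,T_{j+1})$.

Let $\pi$ be a policy with $n$ exchanges. On $[T_j,T_{j+1})$, its holding is a function of $t$ and $q_0,\dots,q_j$. Define $t_j(v)$ by $e^{-\rho t_j(v)}=e^{-\rho T_j}-vw_j$, and set

$$
x_j:=\frac1{w_j}\int_{T_j}^{T_{j+1}}\rho e^{-\rho t}\pi_t\,dt=\int_0^1\pi_{t_j(v)}\,dv.
$$

For each $v\in[0,1)$, the sequence $x_{-1},\pi_{t_0(v)},\dots,\pi_{t_M(v)}$ has total ascent at most $\lfloor n/2\rfloor$. Total ascent is convex, so $(x_j)$ is a plan.

The policy that always holds the currently favored product needs at most $M$ exchanges. As $R=0$, its payoff exceeds that of $\pi$ by exactly $\mathbb E\sum_jw_jr_j$. By (3.7), $U_\infty^P(q)-U_n^P(q)\ge(1-\delta)\Lambda_\delta$. We let $\delta\downarrow0$ and combine this with part i). ∎

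## 4 Two stationary signals

We now compare the worst case with the two signals of [15]. Throughout this section, $R=0$, $q\in(0,1)$, and the DM starts with a product $P$ favored by her prior.

### 4.1 Case 1: a signal of Poisson type

Here the belief is constant until an exponential time, at which $\Theta$ is revealed. One exchange lets the DM hold the favored product at all times. Hence $U_n^P=U_\infty^P$ for all $n\ge1$.

### 4.2 Case 2: a signal of Gaussian type

Let $d\tilde Y_t=\Theta\,dt+\tilde\sigma\,d\tilde W_t$ with $\tilde\sigma>0$, and put

$$
k=\sqrt{1+8\rho\Big(\frac{\tilde\sigma}{h-l}\Big)^2},\qquad z=\log\frac{\alpha(q)}{\beta(q)},\qquad\psi(y)=2e^{-ky/2}\Big(\frac{\sinh(ky/2)}k-\sinh\frac y2\Big).
$$

**Proposition 7.** *Under the assumptions of this section,*

$$
U_\infty^P(q)-U_n^P(q)=\varepsilon_n\,\Pi(q)\,e^{-(k-1)|z|/2},
$$

*where $\varepsilon_0=1/k$ and $\varepsilon_{n+1}=\min_{y\ge0}\big(\psi(y)+\varepsilon_ne^{-ky}\big)$. As $n\to\infty$,*

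$$
\varepsilon_n\sim\frac{9(k^2-1)}{8k^3\,n^2}.
$$

*Proof.* We use the ratio method of Beibel and Lerche [3]. The functions $\varphi_\pm=\sqrt{\alpha\beta}\,e^{\pm kz/2}$ are multiples of $q^{(1\pm k)/2}(1-q)^{(1\mp k)/2}$. By Itô's formula, $e^{-\rho t}\varphi_\pm(\tilde q_t)$ are positive local martingales. In particular, the hitting time $\tau$ of a belief $q'\in[q,1)$ satisfies $\mathbb Ee^{-\rho\tau}=\varphi_+(q)/\varphi_+(q')$.

We claim that

$$
U_n^A=\mu+c_n\varphi_+\ \text{ on }(0,\hat p],\qquad U_n^B=\mu+\alpha-\beta+c_n\varphi_-\ \text{ on }[\hat p,1),\tag{4.1}
$$

where $c_0=0$ and

$$
c_{n+1}=\max_{y\ge0}\big(2e^{-ky/2}\sinh(y/2)+c_ne^{-ky}\big)\ge c_n.\tag{4.2}
$$

The maximum is attained because $k>1$.

The claim is clear for $n=0$, so assume it for $n$. The strong Markov property gives the usual nested recursion

$$
U_{n+1}^A(q)-\mu=\sup_\tau\mathbb E\big[e^{-\rho\tau}\big(U_n^B(\tilde q_\tau)-\mu\big)\big].
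$$

On $[\hat p,1)$, the ratio $(U_n^B-\mu)/\varphi_+$ is the expression maximized in (4.2), evaluated at $y=z$. Below $\hat p$, a policy with $n$ exchanges earns no more than the flow of $A$ until the belief reaches $\hat p$. From then on it earns at most $\mu+c_n\varphi_+(\hat p)$. Thus $U_n^B-\mu\le c_n\varphi_+$ on $(0,\hat p]$.

It follows that $U_n^B-\mu\le c_{n+1}\varphi_+$ everywhere, and optional stopping gives $U_{n+1}^A-\mu\le c_{n+1}\varphi_+$. For $q\le\hat p$, equality is attained by waiting until $z$ reaches a maximizer in (4.2). The argument for $B$ is symmetric, and (4.1) follows.

Setting $\varepsilon_n=1/k-c_n$ turns (4.2) into the stated recursion. The function $\psi$ is positive on $(0,\infty)$ and tends to $1/k$ at infinity. As $y\downarrow0$,

$$
\psi(y)\sim(k^2-1)y^3/24,\qquad\psi'(y)\sim(k^2-1)y^2/8.
$$

The recursion map is continuous, positive and strictly below the identity on $(0,1/k]$. Hence $\varepsilon_n\downarrow0$, and (4.1) gives the formula for the loss.

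Any minimizer $y_n$ in the recursion is positive. It tends to zero, since $\psi(y_n)\le\varepsilon_n$. The first-order condition $\psi'(y_n)=k\varepsilon_ne^{-ky_n}$ then gives

$$
y_n^2\sim\frac{8k\varepsilon_n}{k^2-1},\qquad\varepsilon_n-\varepsilon_{n+1}=\varepsilon_n(1-e^{-ky_n})-\psi(y_n)\sim\tfrac23k\varepsilon_ny_n.
$$

Consequently, $\varepsilon_{n+1}^{-1/2}-\varepsilon_n^{-1/2}\to\frac k3\sqrt{8k/(k^2-1)}$. Summing over $n$ completes the proof. ∎

## 5 Conclusions and future research directions

Consider a DM who has $n\ge1$ free exchanges and starts with her favored product. She loses nothing under the revealing Poisson signal, and an amount of order $n^{-2}$ under a Gaussian signal. Over all signals that do not depend on her holding, her worst-case loss is exactly $\Pi/\Gamma_n\sim\Pi/(3n)$. For large $n$, the two standard signals therefore understate how valuable further reversibility can be.

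Three questions remain open. The first is the exact worst case for a fixed positive fee. The second is the worst case over signals with stationary independent increments, a class that excludes our extremal construction. The third is the sharp constant for three or more products, where the rounding in Section 3.2 no longer applies.

## Electronic Companion

### Proof of Proposition 3

*Small $n$.* For $n=0$, the first move is almost surely not allowed, so $\Gamma_0=1$. For $n=1$, the first $m$ moves are allowed exactly when the draws decrease. Hence $\Gamma_1=\sum_{m\ge0}1/m!=e$.

For $n=2$, equation (3.1) says that $F(u,d)=\Gamma(u,d-u)$ solves

$$
F(u,d)=1+\int_0^uF(v,d)\,dv+\int_u^dF(u,v)\,dv,\qquad0\le u\le d\le1.\tag{EC.1}
$$

The continuous solution is unique, because $\mathcal T^m1\to0$. Consider the function

$$
\hat F(u,d)=e^{u+d}\sum_{m\ge0}\frac{(ud)^m}{(m!)^2}\Big(1-\frac u{m+1}\Big).
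$$

It satisfies $\hat F(0,d)=e^d$, and termwise differentiation gives $\hat F_{ud}=\hat F_u+\hat F_d$ and $\hat F_u(u,u)=0$. With $\hat F$ in place of $F$, the difference between the two sides of (EC.1) vanishes at $u=0$. Its derivative in $u$ is

$$
\hat F_u(u,d)-\int_u^d(\hat F_u+\hat F_d)(u,v)\,dv=\hat F_u(u,u)=0.
$$

Thus $F=\hat F$, and $\Gamma_2=\hat F(1,1)$ has the stated value.

*The linear term.* Let $g(u,x)=6u+6x-3x^2$, and let the moves to $\xi_1,\xi_2,\dots$ continue even when the budget $u_i$ becomes negative. For $\xi$ uniform,

$$
\mathbb Eg\big(u-(\xi-x)^+,\xi\big)=6u-3(1-x)^2+2=g(u,x)-1.
$$

So $g(u_i,\xi_i)+i$ is a martingale with bounded increments, starting at $g(s^\circ)=3n$.

Let $N=N(s^\circ)$, and let $p=\xi_{N-1}+u_{N-1}\in[0,\xi_N)$ be the position at which the budget runs out. Then $u_N=p-\xi_N$. Since $\mathbb EN<\infty$, optional stopping gives

$$
\Gamma_n=3n-\mathbb E\big[6p-3\xi_N^2\big].\tag{EC.2}
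$$

The variable in brackets lies in $[-3,3]$, which proves $|\Gamma_n-3n|\le3$.

*The constant term.* Fix $\xi_0$, and let $X_t$ be the pair $(p,\xi_N)$ obtained with initial budget $t\ge0$. This is a time-homogeneous Markov process on $\{0\le p<\xi\le1\}$. Its first coordinate rises at unit speed until it meets the second, and fresh draws then determine the next ascent.

We verify Doeblin's condition at time $2$. From any state, the current ascent ends within one unit of time. Consider the following event.

1. The next draw lies in $(0,\frac18)$. The time remaining is then some $r\in[\frac78,2]$.
2. Three ascents follow, each of length within $\frac1{96}$ of $\frac13(r-\frac3{16})$, and each followed by a draw in $(0,\frac18)$. These ascents end in $(\frac18,1)$, and each has conditional probability $\frac1{48}$. The time remaining is then some $r'\in(\frac5{32},\frac7{32})$.
3. The next draw $\xi$ lies in $(\frac12,1)$.

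On this event, $X_2=(\eta+r',\xi)$, where $\eta$ is the last draw in $(0,\frac18)$. Hence the law of $X_2$ dominates a fixed positive multiple of Lebesgue measure on $(\frac7{32},\frac9{32})\times(\frac12,1)$, whatever the initial state.

By Doeblin's theorem [14, Chapter 16], such a uniform minorization implies that the law of $X_t$ converges exponentially fast in total variation to a unique stationary law.

To identify this law, let $f$ be bounded and measurable, and apply the strong law of large numbers for $1$-dependent sequences. The first $m$ draws take time $m/6+o(m)$. The integral of $f(X_t)$ over this time is $m\iint_{p<\xi}p\,f(p,\xi)\,dp\,d\xi+o(m)$. The stationary density is therefore $6p$ on $\{p<\xi\}$.

The expectation in (EC.2), where $t=\lfloor n/2\rfloor$, thus converges exponentially fast to

$$
\int_0^1\!\!\int_0^\xi6p\,(6p-3\xi^2)\,dp\,d\xi=\int_0^1(12\xi^3-9\xi^4)\,d\xi=\frac65.\qquad∎
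$$

### Proof of Corollary 4

*The bounds.* Write $U_n=\max(U_n^A,U_n^B)$. Theorem 2 gives $U_\infty-U_n\le(\alpha+\beta)/\Gamma_n$. If $R=0$, then $U_\infty^A=U_\infty^B$, and so $U_\infty-U_n\le\Pi/\Gamma_n$. Both $\alpha+\beta$ and $\Pi$ are nonnegative and concave, and $q_t$ is a bounded martingale. Optional stopping gives the two bounds on $V_\infty-V_n$.

*Sharpness.* Let $R=0$ and $\epsilon\in(0,1)$. Choose $q>0$ so small that $\epsilon(\beta-\alpha)\ge\alpha$. Then $\Pi(q)=\alpha$. By Theorem 2 ii), some signal has $U_\infty^A(q)-U_n^A(q)\ge(1-\epsilon)\alpha/\Gamma_n$. Delay this signal by $t_0$, where $e^{-\rho t_0}=1-\epsilon$, so that nothing is observed before $t_0$.

Before $t_0$, product $A$ is favored and every policy is deterministic. There are three cases for a policy with $n$ exchanges.

- It starts with $A$. Postponing its earlier exchanges to $t_0$ does not lower its payoff, so it falls short of $U_\infty(q)$ by at least $(1-\epsilon)^2\alpha/\Gamma_n$.
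- It starts with $B$ and exchanges before $t_0$. It then does no better than a policy of the first kind.
- It holds $B$ throughout $[0,t_0)$. It then falls short by at least $\epsilon(\beta-\alpha)\ge\alpha$.

Hence $U_\infty(q)-U_n(q)\ge(1-\epsilon)^2\Pi(q)/\Gamma_n$.

It remains to control the first period. The function $U_n$ is a supremum of affine functions with values in $[l,h]$, so it is positive and $(h-l)$-Lipschitz. Let $C>0$ be constant and $\gamma=(h-l)/\sigma$. For a stopping time $\tau$, put $D=\mathbb E\int_0^\tau e^{-\rho t}dt$. Itô's formula gives $\mathbb E[e^{-\rho\tau}(q_\tau-q)^2]\le\gamma^2D/16$. By the Cauchy–Schwarz inequality, the payoff of $\tau$ is at most

$$
U_n(q)-CD+\frac{(h-l)\gamma}4\sqrt D\ \le\ U_n(q)+\frac{(h-l)^2\gamma^2}{64\,C}.
$$

Since $V_\infty\ge U_\infty$, letting $C\to\infty$ and then $\epsilon\downarrow0$ proves the claim. ∎
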